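# The Ambiguity of Teaching Assistants for Permutation Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In the teaching assistant model of Arvind and Vinodchandran, cyclic permutation groups are learnable with a UP-assistant and arbitrary permutation groups with an SPP-assistant. We determine how close to unambiguous an NP-assistant for all subgroups of $S_n$ can be. As in the definition of UP-assistants, the number of accepting paths must be bounded for every question and every target.

Fix a rational $\kappa\ge 0$, and allow the assistant $O(n^\kappa)$ membership queries on each path. We show that the least number of accepting paths that permits polynomial-time learning is $(n!)^{f(\kappa)+o(1)}$, where

$$f(\kappa)=\max_{s=1,2,\ldots}\ \min\Big\{\frac1s,\ \frac{3s-\kappa}{2s}\Big\}.$$

In time $2^{O(\log^5 n)}$ the number drops to $3^{n/3+o(n)}$, and this remains optimal in time $2^{o(n)}$. The lower bounds use no complexity-theoretic assumption.

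## 1 Introduction

Arvind and Vinodchandran [3] refined Angluin's model of exact learning [1] by placing a *teaching assistant* between the learner and the teacher. The assistant answers the learner's questions by running a machine that makes membership queries to the target. Concept classes can then be compared by the kind of machine they require. It is shown in [3] that an LWPP-assistant suffices for the class SYM of permutation groups, an SPP-assistant for the class $\mathrm{LS}(p)$ of linear spaces over $F_p$, and a UP-assistant for cyclic permutation groups. The main question left there was whether an SPP-assistant suffices for SYM. The FIND-GROUP algorithm of Arvind and Kurur [2] answers it positively, since it accesses the group only through membership tests.

An SPP machine relies on cancellation among exponentially many paths. The next improvement to ask for is an assistant that simply has few accepting paths, like the one for cyclic groups. We call the largest number of accepting paths the *ambiguity* of the assistant. The obvious NP-assistant for SYM guesses a counterexample, makes one membership query, and has ambiguity about $n!$. How far can further membership queries reduce this?

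### Summary of results

Our main result answers this question for polynomial time. For rational $\kappa\geq0$ and $O(n^\kappa)$ membership queries per path, ambiguity $(n!)^{f(\kappa)+o(1)}$ is achievable (Theorem 6.2). The exponent cannot be lowered, even for a computationally unbounded learner asking $(n!)^{o(1)}$ questions (Theorem 5.3). The function $f$ is continuous and piecewise linear, and its first corners are as follows.

| $\kappa$ | 0 | 1 | 2 | 4 | 14/3 | 7 | 15/2 | 10 |
|---|---|---|---|---|---|---|---|---|
| $f(\kappa)$ | 1 | 1 | 1/2 | 1/2 | 1/3 | 1/3 | 1/4 | 1/4 |

Thus $n$ queries give the same exponent as one query, $n^2$ queries halve it, and $n^4$ queries do no better than $n^2$. Since $f$ is positive, the SPP-assistant for SYM cannot be replaced by a UP-assistant, a FewP-assistant, or even an NP-assistant of ambiguity $2^{O(n)}$.

Our second result concerns larger running times. In time $2^{O(\log^5 n)}$, ambiguity $3^{n/3+o(n)}$ is achievable (Theorem 7.4). In time $2^{o(n)}$, ambiguity $3^{n/3-o(n)}$ is necessary (Corollary 5.2). In this range, permutation groups of degree $n$ need the same ambiguity as linear spaces in $F_3^{\lfloor n/3\rfloor}$, up to a factor $2^{o(n)}$.

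Our lower bounds start from a count of accepting paths of the kind used in oracle separations, for example by Beigel [4]. The difficulty here is that the oracle must be a group. Putting in elements to create accepting paths also puts in their products, and the machine may query those products.

The closest work to our upper bounds is by Kempe, Pyber and Shalev [7]. They show that if every nonidentity element of $G\le S_n$ moves at least $m$ points, then $|G|\le n^{10n/m}$ for $m\le\log n$ and $|G|\le 2^{10n}$ for $m\ge\log n$. For learning we must instead bound, in an *arbitrary* group, the index of the subgroup generated by its members in a fixed test set, and we need the exact constant in the exponent. Our decomposition of permutation groups follows the pattern of theirs. The device of guessing only least coset representatives is taken from [2].

Section 2 fixes notation and Section 3 defines the model. Section 4 reduces both directions to questions about groups. Section 5 proves the lower bounds, and Sections 6 and 7 give the matching algorithms.

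## 2 Notation and preliminary definitions

Logarithms are to base 2 unless indicated, $[n]=\{1,\ldots,n\}$, and $n$ is large. Permutations act on the left and $e$ is the identity. A permutation is *supported on* $X$ if it fixes every point outside $X$. We write $\mathrm{Alt}(r)$ for the alternating group and $[g,h]=ghg^{-1}h^{-1}$. If a group $R$ acts on a vector space $W$, then $[W,R]$ is the span of the vectors $gv-v$ with $g\in R$ and $v\in W$.

We use the following known facts. See [5] for background.

**Proposition 2.1**

1. *(Maróti [9].) A primitive subgroup of $S_r$ that does not contain $\mathrm{Alt}(r)$ has order less than $50r^{\sqrt r}$.*
2. *(Scott [10].) Suppose a subgroup of a direct product of nonabelian finite simple groups projects onto every factor. Then it is a direct product of full diagonal subgroups, one for each class in some partition of the factors.*
3. *For $r\ge7$, every automorphism of $\mathrm{Alt}(r)$ is conjugation by an element of $S_r$.*
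4. *If $X$ is finite and $X/N$ is nilpotent, then $X=PN$ for a nilpotent subgroup $P$.*
5. *If every point moved by both $g$ and $h$ lies in $B$, then $[g,h]$ is supported on $B\cup gB\cup hB$.*

For part 4, take $P$ minimal with $X=PN$; then $P\cap N$ lies in the Frattini subgroup of $P$. Part 5 is the computation behind Bochert's classical argument.

## 3 Teaching assistants of bounded ambiguity

The concepts of SYM with parameter $n$ are the subgroups of $S_n$, and those of $\mathrm{LS}(p)$ are the subspaces of $F_p^n$. Both are represented by generating sets. As in [3], no size parameter is needed for these classes.

**Definition 3.1** A *scheme* for a class consists of a deterministic learner and a nondeterministic oracle machine $M$. On input $0^n$ the learner asks questions $x$. The answer is 'Yes' exactly when $M$, with the target as oracle, has an accepting path on $\langle0^n,x\rangle$. The learner must output a representation of the target.

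Let $T,q,a\ge1$ be functions of $n$. We speak of a *$(T,q,a)$-scheme* if the learner asks at most $T$ questions and, for every $x$ and every target in the class,

- each path of $M$ makes at most $q$ membership queries, and
- at most $a$ paths of $M$ accept.

A time bound on a scheme applies to both machines. In the terminology of [3], a polynomial-time scheme is an FP-learner with an NP-assistant, and the case $a=1$ is a UP-assistant.

**Remark.** As in [3], the bound $a$ applies even to questions that the learner would not ask about the given target. This matters: the machine in [2] is unambiguous on the questions that arise in an actual run, but it can have many accepting paths on others.

## 4 From assistants to groups

The first lemma extracts from any scheme a combinatorial object that no longer mentions computation.

**Lemma 4.1** *Suppose SYM or $\mathrm{LS}(p)$ has a $(T,q,a)$-scheme, and fix $n$. Each concept $C$ of prime order can be assigned a set $F(C)$ of at most $q$ group elements outside $C$, with the following property. Every concept $G$ has at most $T(a+q)$ subgroups $C$ of prime order such that $G\cap F(C)=\emptyset$.*

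*Proof.* Run the learner with the trivial group as target, and let $X$ be the set of questions it asks. For each question answered 'Yes', fix an accepting path. These paths query at most $Tq$ nonidentity elements in all. Call $C$ *exceptional* if it contains one of them, and put $F(C)=\emptyset$ in that case. Distinct subgroups of prime order meet trivially, so at most $Tq$ subgroups are exceptional.

Let $C$ be nonexceptional. The learner distinguishes $C$ from the trivial group, so some $x_C\in X$ has different answers for the two targets. The fixed paths still accept with oracle $C$. Hence the answer to $x_C$ is 'No' for the trivial group and 'Yes' for $C$. Choose a path $\rho_C$ that accepts $x_C$ with oracle $C$, and let $F(C)$ consist of the elements outside $C$ that it queries. This path also queries a nonidentity element of $C$, since otherwise it would accept with the trivial oracle.

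If $C\le G$ and $G\cap F(C)=\emptyset$, then $\rho_C$ receives the same answers from $G$ as from $C$, and so accepts. The elements answered positively on this path generate $C$. Different subgroups $C$ therefore give different pairs $(x_C,\rho_C)$, and at most $Ta$ such pairs accept with oracle $G$. ∎

Both of our algorithms use the next lemma. The idea is that the assistant searches for a counterexample only after the hypothesis has passed a fixed list of tests.

**Lemma 4.2** *Let $U_n\subseteq S_n$ be a set that can be listed in time polynomial in $n+|U_n|$. Then SYM has a scheme running in time polynomial in $n+|U_n|$, with*

$$q=|U_n|+1,\qquad a=\max_{G\le S_n}\,|G:\langle G\cap U_n\rangle|.$$

*Proof.* Let $G$ be the target. A question of the first kind is a permutation, and $M$ accepts it if it lies in $G$. A question of the second kind consists of a set $S$ of permutations and a string $y$. All other questions are rejected.

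Description of $M(0^n,S,y)$

1. Let $H=\langle S\rangle$.
2. Query every $u\in U_n$. If some $u$ lies in $G\setminus H$, **reject**.
3. Guess $g\in S_n$, with one path for each $g$.
4. **Reject** unless $g\notin H$, the encoding of $g$ begins with $y$, and $g$ is lexicographically least in $gH$.
5. Query $g$, and **accept** if and only if $g\in G$.

An element $g$ is least in $gH$ exactly when, for each $i$, we have $g(i)\le g(j)$ for all $j$ in the orbit of $i$ under the pointwise stabilizer of $1,\ldots,i-1$ in $H$. So the tests involving $H$ take polynomial time [6].

If step 2 is passed, then $\langle G\cap U_n\rangle\le H$. The accepted elements lie in $G$ and in distinct left cosets of $H$. They therefore lie in distinct left cosets of $\langle G\cap U_n\rangle$. This proves the bound on $a$ for every $S$, whether or not $H\le G$.

The learner first finds $S=G\cap U_n$ by questions of the first kind. While the question with $S$ and the empty prefix is answered 'Yes', it finds an accepted $g$ by prefix search and adds $g$ to $S$. Step 2 is always passed, and $\langle S\rangle\le G$ throughout. The answer is therefore 'No' exactly when $\langle S\rangle=G$, and the learner then outputs $S$. Each round at least doubles $|\langle S\rangle|$, so there are at most $\log n!$ rounds. ∎

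## 5 Lower bounds on ambiguity

We begin with linear spaces, where a random target is enough.

**Theorem 5.1** *Every $(T,q,a)$-scheme for $\mathrm{LS}(p)$ satisfies $4qT(a+q)\ge p^{n-2}$.*

*Proof.* Take $F$ from Lemma 4.1, and choose $j$ with $2q\le p^j<2pq$. Let $G$ be the kernel of a uniformly random linear map $F_p^n\to F_p^j$. A one-dimensional subspace $C$ lies in $G$ with probability $p^{-j}$. Given this, each vector outside $C$ lies in $G$ with probability $p^{-j}$, so $G$ avoids $F(C)$ with probability at least $1/2$. There are at least $p^{n-1}$ choices of $C$. Taking expectations gives $T(a+q)\ge p^{n-1-j}/2\ge p^{n-2}/(4q)$. ∎

**Corollary 5.2** *Every $(T,q,a)$-scheme for SYM with $T,q\le2^{o(n)}$ has $a\ge3^{n/3-o(n)}$.*

*Proof.* Apply the same argument inside the subgroup generated by $\lfloor n/3\rfloor$ disjoint 3-cycles. ∎

We now prove the main lower bound.

**Theorem 5.3** *Let $\kappa\ge0$ be fixed. Every $(T,q,a)$-scheme for SYM with $q=O(n^\kappa)$ and $T\le(n!)^{o(1)}$ has $a\ge(n!)^{f(\kappa)-o(1)}$.*

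*Proof.* We first give the idea. We use a random conjugate of a wreath product, chosen so that knowing one element of prime order is of little help in finding other elements. A set $F(C)$ then meets the group in $o(n)$ elements on average. These can be removed by passing to a subgroup with a short description. As there are few such descriptions, one subgroup serves many $C$.

Let $s$ attain the maximum defining $f(\kappa)$, and put $\delta=\max\{0,(\kappa-3s+2)/2\}$. Then $f(\kappa)=(1-\delta)/s$ and $\delta<1$. Fix a prime $p$ and a number $\xi$ with $\delta<\xi<1$. Note that

$$\kappa<3s-2+2\xi.\tag{1}$$

Put $t=\lceil n^\xi\rceil$, $r=\lfloor n/(pst)\rfloor$ and $m=rt$, so that $m=(1-o(1))n/(ps)$. Divide $[m]$ into $t$ intervals of length $r$, and let $E=\mathrm{Alt}(r)^t\le S_m$ act on these intervals.

Identify $\Omega=\mathbf Z_p\times[s]\times[m]$ with a subset of $[n]$. Let $W$ be the group of all permutations

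$$(i,c,x)\mapsto(i+j,\ c,\ \sigma_i(x)),\qquad j\in\mathbf Z_p,\quad\sigma_0,\ldots,\sigma_{p-1}\in E.$$

Let $\Gamma\subseteq W$ consist of those with $j=1$ and $\sigma_{p-1}\cdots\sigma_0=e$. Then $|\Gamma|=|E|^{p-1}$, and the elements of $\Gamma$ generate distinct subgroups of order $p$.

Let $\Lambda\cong(S_m)^{ps}$ be the group of permutations of $\Omega$ that preserve the first two coordinates. Take $F$ from Lemma 4.1. For $\beta\in\Lambda$ and $\gamma\in\Gamma$, define

$$J(\beta,\gamma)=W\cap\beta^{-1}F(\langle\beta\gamma\beta^{-1}\rangle)\,\beta .$$

This set is disjoint from $\langle\gamma\rangle$.

**Claim 5.3.1** *For large $m$, every even permutation $u\ne e$ in $S_m$ has at least $\binom m3$ conjugates in $S_m$. A uniformly random conjugate lies in $E$ with probability at most $2/t^2$.*

*Proof.* Let $u$ move $k\ge3$ points. If $k\le m-3$, its conjugates have $\binom mk\ge\binom m3$ different supports. Otherwise choose $x_1,x_2,x_3$ so that the six points $x_i,u(x_i)$ are distinct. Conjugating by permutations that fix the $x_i$ gives at least $(m-3)(m-4)(m-5)\geq\binom m3$ conjugates.

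A member of $E$ has each of its cycles inside one interval. If $u$ has a cycle of length at least three, then three specified points must land in one interval. This has probability at most $t^{-2}$. Otherwise $u$ contains two transpositions, and the probability is at most $\frac{r-1}{m-1}\cdot\frac{r-1}{m-3}\le2t^{-2}$. ∎

**Claim 5.3.2** *For each $\gamma\in\Gamma$ and uniformly random $\beta\in\Lambda$, the expectation of $|J(\beta,\gamma)|$ is at most*

$$\mu=2q\,t^{-2}\binom m3^{-(s-1)}.$$

*Proof.* Let $\gamma_0\in\Gamma$ be the shift, with all $\sigma_i=e$. Then $\gamma=b\gamma_0b^{-1}$, where $b\in W\cap\Lambda$ has components $b_0=e$ and $b_{i+1}=\sigma_ib_i$. Since $|J(\beta,\gamma)|=|J(\beta b,\gamma_0)|$, we may assume $\gamma=\gamma_0$.

Write $\beta=\beta_0z$, where $\beta_0$ is uniform in $\Lambda$ and

$$z(i,c,x)=(i,c,z_c(x))$$

for independent uniform $z_1,\ldots,z_s\in S_m$. Fix $\beta_0$. As $z$ commutes with $\gamma_0$, the group $C=\langle\beta\gamma_0\beta^{-1}\rangle$ does not depend on $z$. It suffices to show that each $h\in\beta_0^{-1}F(C)\beta_0$ satisfies $\Pr[z^{-1}hz\in W]\le\mu/q$.

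Suppose this probability is positive. Multiplying $h$ by a power of $\gamma_0$ does not change the event. Since $h\notin\langle\gamma_0\rangle$, we may therefore assume $h\in\Lambda$ and $h\ne e$. Choose $i$ such that $h$ moves a point with first coordinate $i$. Let $u_c\in S_m$ be the action of $h$ on $\{i\}\times\{c\}\times[m]$. The event requires

$$z_1^{-1}u_1z_1=z_2^{-1}u_2z_2=\cdots=z_s^{-1}u_sz_s\in E.$$

In particular, the $u_c$ are conjugate, even and nontrivial. The $s$ permutations displayed are independent and uniform in one conjugacy class, so Claim 5.3.1 gives the bound. ∎

By (1), $\mu=O(n^{1-\varepsilon})$ for some $\varepsilon>0$. By averaging and Markov's inequality, we can fix $\beta$ so that $|J(\beta,\gamma)|\le2\mu$ for at least half of the $\gamma\in\Gamma$. Call these $\gamma$ *good*.

The group $W$ acts faithfully on the $pm$ *rows* $\{i\}\times[s]\times\{x\}$. Each $\gamma\in\Gamma$ permutes the rows in cycles of length $p$. For any $u\in W\setminus\langle\gamma\rangle$ we can choose at most two of these cycles on whose union $u$ agrees with no power of $\gamma$. Indeed, on one cycle $u$ agrees with at most one power, and it differs from that power on some other cycle.

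For good $\gamma$, let $D_\gamma$ be the union of the cycles chosen in this way for all $u\in J(\beta,\gamma)$. It consists of at most $4p\mu$ rows. Define

$$W_\gamma=\{u\in W: u\text{ agrees on }D_\gamma\text{ with some power of }\gamma\}.$$

Since $D_\gamma$ is $\gamma$-invariant, $W_\gamma$ is a subgroup. It contains $\gamma$ and is disjoint from $J(\beta,\gamma)$.

The subgroup $W_\gamma$ is determined by the restriction of $\gamma$ to $D_\gamma$, which is a set of at most $4p\mu$ ordered pairs of rows. There are at most $(n^2+1)^{4p\mu}=2^{o(n)}$ such sets. Hence one group $W^*$ equals $W_\gamma$ for at least $|\Gamma|2^{-o(n)}$ good elements $\gamma$.

Put $G=\beta W^*\beta^{-1}$. For each of these $\gamma$, the group $G$ contains $C=\langle\beta\gamma\beta^{-1}\rangle$ and avoids $F(C)$. Lemma 4.1 gives

$$T(a+q)\ \ge\ (r!/2)^{t(p-1)}\,2^{-o(n)}\ =\ (n!)^{(1-1/p)(1-\xi)/s-o(1)}.$$

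The theorem follows because $p$ can be arbitrarily large and $\xi$ arbitrarily close to $\delta$. ∎

## 6 Learning permutation groups in polynomial time

To apply Lemma 4.2 we need to know where the order of a large permutation group comes from. The next lemma shows that, apart from a factor $(n!)^{o(1)}$, it comes from alternating groups acting on blocks. It also shows that their 3-cycles are realized without moving any other points.

From now on put $L=\lceil(\log n)^{5/4}\rceil$. All estimates are uniform in $G$.

**Lemma 6.1** *Every $G\le S_n$ has a subgroup $G_*$ of index $2^{o(n)}$ with the following property. There are disjoint sets $\Omega_j\subseteq[n]$ (possibly none), each partitioned into $r_j$ blocks of a common size $s_j$, such that:*

1. *$G_*$ permutes the blocks of each $\Omega_j$, and this action is a homomorphism $\varphi$ onto $\prod_j\mathrm{Alt}(r_j)$.*
2. *Every orbit of $K=\ker\varphi$ has fewer than $2L^2$ points.*
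3. *Any three blocks of one $\Omega_j$ are permuted cyclically by an element of $G_*$ supported on their union.*

*Proof.* In each orbit of size at least $L$, choose a block of imprimitivity that is minimal among those of size at least $L$. It may be the whole orbit. Call its $G$-images *hubs*. Choose also a maximal block properly contained in it, possibly a single point, and call the $G$-images of that block *cells*. There are at most $n/L$ hubs, and cells have size less than $L$. The stabilizer of a hub acts primitively on the cells in that hub.

Call a hub *wide* if it has at least $L$ cells. Call a wide hub *giant* if its primitive group contains the alternating group. Let $G_1\trianglelefteq G$ consist of the elements that stabilize every hub, and every cell of every wide hub that is not giant. By Proposition 2.1(1),

$$|G:G_1|\le n^{n/L}\prod 50r^{\sqrt r}=2^{o(n)}.$$

Here the product is over the wide hubs that are not giant, and $r$ is the number of cells. We used $r\ge L$ and $\sum r\le n$.

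On the cells of a giant hub, $G_1$ induces a normal subgroup of the primitive group. This subgroup is trivial or contains the alternating group. Call the hub *active* in the second case. Let $G_*$ consist of the elements of $G_1$ that are even on the cells of every active hub. It has index at most $2^{n/L}$ in $G_1$. It contains $[G_1,G_1]$, so it induces the alternating group on each active hub.

By Proposition 2.1(2), the active hubs fall into classes, and the action of $G_*$ on their cells is a direct product of diagonal groups, one for each class. By Proposition 2.1(3), the cells of hubs in the same class correspond under bijections that commute with $G_*$. Unite corresponding cells into *blocks*. Then $G_*$ induces the direct product, over all classes, of the alternating groups on their blocks. The sets $\Omega_j$ are the point sets of the classes with at least $2L$ blocks. This proves part 1.

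An orbit of $K$ lies in a cell, in a $G$-orbit of size less than $L$, or in a hub with fewer than $2L$ cells. This proves part 2.

For part 3, let $Y$ be a set of $L$ blocks of $\Omega_j$. Let $R$ be the subgroup of $G_*$ that stabilizes every other block of every class. It induces $\mathrm{Alt}(Y)$ on $Y$. Let $R_0\trianglelefteq R$ consist of the elements supported on $\bigcup Y$.

Outside $\bigcup Y$, the group $R$ stabilizes every cell of every wide hub. It can only permute the fewer than $L$ cells of each remaining hub, and the points within cells and within orbits of size less than $L$. So every composition factor of $R/R_0$ is a section of $S_{L-1}$, and $\mathrm{Alt}(Y)$ is not a quotient of $R/R_0$. The image of $R_0$ in the simple group $\mathrm{Alt}(Y)$ is therefore a nontrivial normal subgroup, and hence the whole group.

Now let $B,B',B''$ be three blocks of $\Omega_j$. Since $r_j\ge2L$, there are sets $Y\ni B'$ and $Y'\ni B''$ of $L$ blocks each, with $Y\cap Y'=\{B\}$. Choose $g\in G_*$ supported on $\bigcup Y$ with $gB=B'$, and $h\in G_*$ supported on $\bigcup Y'$ with $hB=B''$. By Proposition 2.1(5), $[g,h]$ is supported on $B\cup B'\cup B''$. It sends $B$ to $B'$ and is even on the blocks, so it permutes these three cyclically. ∎

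**Theorem 6.2** *For every rational $\kappa\ge0$, SYM has a polynomial-time scheme with $q=O(n^\kappa)$ and*

$$a\le(n!)^{f(\kappa)}\,2^{O(n\log\log n)}.$$

*Proof.* Put $s=\lfloor\kappa/3\rfloor+1$ and $\delta=\max\{0,(\kappa-3s+2)/2\}<1$. The terms with indices $s$ and $s+1$ in the definition of $f$ show that

$$f(\kappa)\ge\max\{(1-\delta)/s,\ 1/(s+1)\}.\tag{2}$$

Divide $[n]$ into at most $2n^{1-\delta}$ intervals of length at most $\lceil n^\delta\rceil$. Let $U_n$ consist of

- all permutations that move at most $3(s-1)$ points, and
- all permutations supported on a set of $3s$ points, three of which lie in a common interval.

The first family has $O(n^{3s-3})$ members. The second is empty if $\delta=0$, and otherwise has $O(n^{1+2\delta}n^{3s-3})=O(n^\kappa)$ members. So $|U_n|=O(n^\kappa)$, and $U_n$ can be listed in polynomial time.

Let $G\le S_n$ and $H=\langle G\cap U_n\rangle$. By Lemma 4.2 it remains to bound $|G:H|$. Apply Lemma 6.1. Let $H_j\le\mathrm{Alt}(r_j)$ be generated by the 3-cycles induced by those elements from part 3 that lie in $U_n$. Then $\varphi(H\cap G_*)\ge\prod_jH_j$. There are three cases.

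- If $s_j<s$, all the elements from part 3 lie in $U_n$, so $H_j=\mathrm{Alt}(r_j)$.
- If $s_j=s$, sort the blocks by the interval containing their least point. Then $H_j$ contains the alternating group on the blocks of each sort. Its index is at most $2^{r_j}$ times a multinomial coefficient, and hence at most $(4n^{1-\delta})^{r_j}$.
- If $s_j>s$, the index is at most $r_j!\le n^{|\Omega_j|/(s+1)}$.

By (2), the index is at most $(4n^{f(\kappa)})^{|\Omega_j|}$ in every case. Part 2 of Lemma 6.1 gives $|K|\le(2L^2)^n$. Therefore

$$|G:H|\le|G:G_*|\cdot|K|\cdot\prod_j|\mathrm{Alt}(r_j):H_j|\le n^{f(\kappa)n}\,2^{O(n\log\log n)}.$$

Since $n^n\le n!\,2^{O(n)}$, the theorem follows. ∎

## 7 Learning permutation groups in quasipolynomial time

To match Corollary 5.2 we can no longer afford the factor $|K|$. We shall reduce $K$ to a nilpotent group and show that commutators of small support account for all but a factor $3^{n/3}$ of its order. This needs two lemmas.

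**Lemma 7.1** *Let $R\le S_m$ be a $p$-group, acting on $F_p^m$ by permuting coordinates. For every $R$-invariant subspace $W$,*

$$\log_p|R|+\dim W/[W,R]\le m.$$

*Proof.* We use induction on $m$. The case $m=1$ is clear.

Suppose $R$ is intransitive, and split $[m]$ into two nonempty invariant sets. Let $W_1$ consist of the vectors of $W$ supported on the first set, and let $W_2$ be the projection of $W$ to the second. Then

$$\dim W/[W,R]\le\dim W_1/[W_1,R]+\dim W_2/[W_2,R].$$

Also $|R|$ is at most the product of the orders of its two restrictions. The induction hypothesis now gives the bound.

Suppose $R$ is transitive, and let $z$ be a central element of order $p$. It has no fixed points, so

$$\dim W/[W,R]\le\dim W/(z-1)W=\dim\ker\big((z-1)|_W\big)\le m/p.\tag{3}$$

As $\log_p|R|\le m/(p-1)$, this settles the case of odd $p$.

Let $p=2$. Let $\bar R$ be the group induced on the $m/2$ cycles of $z$, and let $R_0$ be the kernel of this action. Let $V\cong F_2^{m/2}$ be the space of vectors constant on these cycles, on which $R$ acts through $\bar R$. Put $W'=(1+z)W\subseteq V$. If $W'=0$, then $W\subseteq V$, and we add $\log|R_0|\le m/2$ to the induction hypothesis for $\bar R$ and $W$.

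If $W'\ne0$, the 2-group $R$ fixes a nonzero vector of $W'$. By transitivity this is the all-ones vector. So some $v\in W$ takes different values on the two points of every cycle of $z$. For $y\in R_0$, the vector $yv-v$ is then the indicator of the points moved by $y$, and it determines $y$. Hence $\dim([W,R]\cap V)\ge\log|R_0|$.

The map $1+z$ has kernel $V$ and sends $[W,R]$ onto $[W',\bar R]$. It follows that

$$\dim W/[W,R]\le\dim W'/[W',\bar R]+m/2-\log|R_0|.$$

Add $\log|R|=\log|\bar R|+\log|R_0|$, and apply the induction hypothesis to $\bar R$ and $W'$. ∎

For $A=B$, the next lemma follows from the bound of Kovács and Praeger [8] on abelian quotients of permutation groups. We need it for two different subgroups.

**Lemma 7.2** *Let $A$ and $B$ be normal subgroups of a transitive nilpotent group $Q\le S_d$. Then*

$$|A|\,|B|\,/\,|[A,B]|^2\le3^{2d/3}.$$

*Proof.* First let $Q$ be a $p$-group, and let $\lambda(A,B)$ be the logarithm to base $p$ of the left side. We prove $\lambda(A,B)\le2d/p$ by induction on $d$. The case $d=1$ is clear.

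Take a central element $z$ of order $p$. It has $m=d/p$ cycles, and we use bars for the action on these cycles. An element of $Q$ that stabilizes every cycle acts on each as a power of $z$. The kernel of the action is thus a subspace of $F_p^m$, on which conjugation acts by permuting coordinates. Let $A_0$ and $B_0$ be its intersections with $A$ and $B$.

The group $[A,B]$ maps onto $[\bar A,\bar B]$, and the kernel of this map contains both $[A_0,\bar B]$ and $[B_0,\bar A]$. Therefore

$$\lambda(A,B)\le\lambda(\bar A,\bar B)+\dim A_0/[A_0,\bar B]+\dim B_0/[B_0,\bar A].$$

If $\bar B$ is trivial, the middle term is at most $m$, and the other two sum to at most $m$ by Lemma 7.1. The case of trivial $\bar A$ is symmetric. Otherwise both $\bar A$ and $\bar B$ contain central elements of $\bar Q$ of order $p$. The last two terms are then at most $m/p$ each, as in (3), and the first is at most $2m/p$ by induction. In every case the sum is at most $2m$.

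A general $Q$ is the direct product of its nontrivial Sylow subgroups $Q_p$. The groups $A$, $B$ and the point stabilizer split accordingly. Hence each $Q_p$ has a faithful transitive action of some degree $d_p\ge2$, with $\prod d_p=d$. The left side is at most $\prod p^{2d_p/p}$. This is at most $3^{2d/3}$, because $p^{1/p}\le3^{1/3}$ and $\sum d_p\le d$. ∎

**Lemma 7.3** *Let $G\le S_n$ and $w=\lceil\log n\rceil^4$. Let $N$ be generated by the elements of $G$ that move at most $w$ points. Then $|G:N|\le3^{n/3+o(n)}$.*

*Proof.* Note that $N\trianglelefteq G$. Apply Lemma 6.1. By its part 3, $\varphi(N\cap G_*)$ contains every factor $\mathrm{Alt}(r_j)$ with $3s_j\le w$. The product of the remaining factors has order at most $n^{3n/w}=2^{o(n)}$. Hence

$$|G:N|\le2^{o(n)}\,|K:K\cap N|.\tag{4}$$

**Claim 7.3.1** *There is a nilpotent subgroup $P\le K$ with $|K:K\cap N|\le2^{o(n)}|P:P\cap N|$.*

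*Proof.* Let $O_1,O_2,\ldots$ be the orbits of $K$. Each has size less than $d=2L^2$. Let $K_i\trianglelefteq K$ be the pointwise stabilizer of $O_i$. Fix a chief series of $K$ through $K\cap N$. For each of its factors $X/Y$ above $K\cap N$, put

$$I(X/Y)=\{i:[X,K_i]\le Y\}.$$

We show that this set has more than $w/d$ members. Start with $X_0=X$, and for each $i\notin I(X/Y)$ in turn replace $X_0$ by $[X_0,K_i]\le X_0\cap K_i$. The group $X_0$ stays normal in $K$. The equation $X_0Y=X$ is preserved, because $[X_0,K_i]Y=[X,K_i]Y$ and $X/Y$ is a chief factor. At the end, $X_0$ is supported on the orbits indexed by $I(X/Y)$. If these had at most $w$ points in total, we would get $X_0\le K\cap N\le Y$, a contradiction.

Form a set $Z$ by including each index independently with probability

$$\theta=3d\ln n/w=O\big((\log n)^{-1/2}\big).$$

There are at most $n^2$ factors, and $Z$ misses any given $I(X/Y)$ with probability at most $n^{-3}$. With probability at least $1/2$ we have $\sum_{i\in Z}|O_i|\le2\theta n$. So we can fix $Z$ that satisfies this inequality and meets every $I(X/Y)$.

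The group $K_Z=\bigcap_{i\in Z}K_i$ has index at most $d^{2\theta n}=2^{o(n)}$ in $K$. It centralizes every factor above $K\cap N$, so $K_Z/(K_Z\cap N)$ is nilpotent. Proposition 2.1(4) gives a nilpotent $P$ with $K_Z=P(K_Z\cap N)$, as required. ∎

Let $\Delta_1,\ldots,\Delta_k$ be the orbits of $P$. Let $A_i$ be the group induced on $\Delta_i$ by the pointwise stabilizer in $P$ of all earlier orbits. Let $B_i$ be the group induced on $\Delta_i$ by the pointwise stabilizer of all later orbits. Both are normal in the transitive nilpotent group that $P$ induces on $\Delta_i$, and

$$|P|=\prod_i|A_i|=\prod_i|B_i|.$$

A commutator of elements of these two stabilizers is supported on $\Delta_i$. Since $|\Delta_i|<2L^2\le w$, it lies in $N$. Thus $P\cap N$ contains the direct product of the groups $[A_i,B_i]$. By Lemma 7.2,

$$|P:P\cap N|^2\le\prod_i\frac{|A_i|\,|B_i|}{|[A_i,B_i]|^2}\le3^{2n/3}.$$

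Together with (4) and Claim 7.3.1, this proves the lemma. ∎

**Theorem 7.4** *SYM has a scheme that runs in time $2^{O(\log^5n)}$ and has $a\le3^{n/3+o(n)}$.*

*Proof.* Let $U_n$ be the set of permutations that move at most $\lceil\log n\rceil^4$ points. It has $2^{O(\log^5n)}$ members. Apply Lemmas 4.2 and 7.3. ∎

## 8 Conclusions

The UP-assistant for cyclic groups in [3] does not extend to all permutation groups, and Theorems 5.3 and 6.2 give the exact exponent by which the best polynomial-time assistant falls short. For time bounds from $2^{O(\log^5n)}$ up to $2^{o(n)}$, the optimal ambiguity is $3^{n/3+o(n)}$, which is already forced by elementary abelian 3-groups.

We have not determined the sharp trade-off for query bounds between polynomial and $2^{O(\log^5n)}$. In particular, it would be interesting to know the fewest membership queries per path with which ambiguity $3^{n/3+o(n)}$ can be reached.
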